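# The Limits of Uniform Sampling for Projective Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Huang and Yu showed that a small uniform sample suffices for center-based clustering with exactly $z=\epsilon_2n/k$ outliers, provided that each of the $k$ optimal clusters has at least $\epsilon_1n/k$ points and $\epsilon_2=O(\epsilon_1)$. For $k$-center they need only $k+O(\log k)$ centers. They asked whether this "significance" criterion extends to projective clustering, where the centers are $j$-dimensional flats. We show how far it extends.

Cluster sizes alone give no guarantee, so we also require that no slab of relative width $\kappa$ holds more than a $\gamma$ fraction of an optimal cluster. Our lower bounds assume $\epsilon_1\le1/4$ and $z\le n/4$, and concern multiplicative approximation by algorithms that read $o(n)$ points. For fixed $j\ge1$, $4/k\le\gamma\le1/16$ and $\kappa\le\gamma/(12j)$, any finite ratio requires $\Omega(\gamma^j(k/\epsilon_1)^{j+1})$ flats. Uniform sampling matches this bound on instances of zero optimal cost. On all such significant instances it attains ratio $O(1/\kappa)$ with $O((k/\epsilon_1)^{j+1})$ flats, which is the optimal number for fixed $\gamma$. Exactly $k$ flats suffice if $k\gamma+\epsilon_2/\epsilon_1<1$. They do not if $k\gamma+\epsilon_2/\epsilon_1>1$, $k\ge2$, $\epsilon_2>0$ and $\kappa$ is small enough. Finally, for $k$-line center in high dimension and large $k$, ratio $\alpha$ requires $k^{1+1/(140\alpha)}$ lines even when $\gamma=50\kappa$ is arbitrarily small.

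## 1 Introduction

Projective clustering fits a point set with $k$ affine subspaces, or *flats*, of dimension $j$. The case $j=0$ is $k$-center/median/means clustering. In the version with outliers, the $z$ points farthest from the flats are discarded. General approximation algorithms for projective clustering, such as those of Feldman and Langberg [9], read the whole input. It is natural to ask what can be computed from a sample instead.

For $j=0$, large optimal clusters make sampling effective. Meyerson *et al.* [17] used this assumption for $k$-median, and Huang *et al.* [12] later obtained $(1+\epsilon)$-approximations under it. Ding, Huang and Yu [6] (see also [11]) brought it to clustering with outliers. Their algorithms discard exactly $z$ points. For $k$-center they give a $4$-approximation with $k+O(\log k)$ centers when $\epsilon_2=O(\epsilon_1)$. When $\epsilon_1>\epsilon_2$, they turn any $c$-approximation on the sample into a $(c+2)$-approximation with $k$ centers. Their paper ends by asking whether the criterion applies to projective clustering with outliers.

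### 1.1 Known Sampling Bounds and Our Main Results

Ding [5] gave a sub-linear time algorithm for fitting one flat, but it discards more than $z$ points. The closest results for several flats come from list-decodable regression and subspace recovery [13, 2, 18]. There a list of size $O(N)$ suffices when the inliers form a $1/N$ fraction of the data and each proper subspace holds at most a $1/(2N)$ fraction of them. The lower bounds in [13, 18] rely on a subspace of growing dimension. We keep $j$ fixed and let $k$ grow. We know of no earlier lower bound of order larger than $k$ on the number of flats in this setting.

**The obstacle.** A sample can miss a few inliers. For $j=0$ this is harmless, since a center that serves part of a cluster serves all of it. A flat can pass through part of a cluster and be far from the rest. Moreover, the visible points may have many optimal clusterings, and a few unseen points decide which one is right.

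**Our contributions.** We add to significance a spread condition with parameters $(\gamma,\kappa)$, which is vacuous for $j=0$. Write $N=k/\epsilon_1$. The lower bounds below assume $\epsilon_1\le1/4$ and $z\le n/4$.

- For $4/k\le\gamma\le1/2$ and $\kappa\le\gamma/(12j)$, a sub-linear algorithm needs $\Omega_j(\gamma^jN^{j+1})$ flats for any finite ratio (Theorem 1). For fixed $\gamma$ it needs $\Omega(k^{j+1})$ flats even when the optimal clustering is unique and its flats are pairwise disjoint (Theorem 2).
- For $k$-line center in dimension at most $2k$ and large $k$, ratio $\alpha$ needs $k^{1+1/(140\alpha)}$ lines, even for clusters that are as well spread as a uniform segment, up to a constant (Theorem 3).
- For $\gamma\le1/16$, uniform sampling gives ratio $O(j^2/\kappa)$ with $(16N)^{j+1}$ flats. If the optimal cost is zero and $\gamma\ge1/k$, it needs only $O_j(\gamma^jN^{j+1})$ flats (Theorem 4).
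- Exactly $k$ flats suffice when $k\gamma+\epsilon_2/\epsilon_1<1$ (Theorem 5). This threshold is sharp for $k\ge2$, $\epsilon_2>0$ and small $\kappa$ (Theorem 6).

So for fixed $j$ and $\gamma\le1/16$, and $\kappa\le\gamma/(12j)$, the $k+O(\log k)$ centers of [6] must become $\Theta((k/\epsilon_1)^{j+1})$ flats. The lower bounds concern multiplicative guarantees. They do not exclude additive errors of the kind that [6] allows for median and means.

We use several known ideas. Hiding a few points from the sample is standard (e.g., [5, 12]). Theorem 1 uses a lattice of the kind familiar from incidence geometry, and Theorem 3 uses a Besicovitch-type family of lines in the form given by Keich [14]. Theorem 4 uses barycentric spanners [1], a sample compression argument [16], and the dual partitioning method of [7]. See [8] for related incidence bounds.

### 1.2 Preliminaries

The input $P$ is a multiset of $n$ points in $\mathbb R^D$, and "flat" means a flat of dimension $j$ with $1\le j<D$, unless stated otherwise. Fix $\ell\in\{1,2,\infty\}$. For a finite set $H$ of flats, $\Delta_\ell^{-z}(P,H)$ is the $\ell$-norm of the $n-z$ smallest distances $dist(p,H)$, $p\in P$. The three values of $\ell$ give the median, means and center objectives, up to normalization and a square root.

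A *clustering* consists of flats $F_1,\dots,F_k$ and disjoint clusters $C_1,\dots,C_k\subseteq P$ with $n-z$ points in total. Its cost is the $\ell$-norm of the distances from these points to their own flats. The optimal cost is $OPT$, and $H$ has *ratio* $\alpha$ if $\Delta_\ell^{-z}(P,H)\le\alpha\,OPT$. An instance is *noiseless* if $OPT=0$.

**Definition 1 (Spread Cluster).** Let $C$ be a cluster with flat $F$, and let $\pi$ be the orthogonal projection onto $F$. For an affine function $f$ on $F$, put $\|f\|=\max_{p\in C}|f(\pi p)|$. The *slab* of $f$ is $\{p\in C:|f(\pi p)|<\kappa\|f\|\}$. The cluster is *$(\gamma,\kappa)$-spread* if every slab has at most $\gamma|C|$ points. Here $0<\gamma<1$ and $0<\kappa\le 1$.

**Definition 2 (Significant Instance).** An instance is *significant* with parameters $(\epsilon_1,\epsilon_2,\gamma,\kappa)$ if $z=\lfloor\epsilon_2n/k\rfloor$ and, in some optimal clustering, every cluster is $(\gamma,\kappa)$-spread and has at least $m=\epsilon_1n/k=n/N$ points.

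For $j=0$ all slabs are empty, and this is the definition of [6]. We write $F_i^*,C_i^*,\pi_i$ for the flats, clusters and projections of this optimal clustering. We put $P_{opt}=\bigcup_iC_i^*$, and $i(p)$ is the index of the cluster of $p$.

A *sub-linear algorithm with $K$ flats* knows all parameters, adaptively reads $o(n)$ points, and outputs at most $K$ flats. It must attain its ratio with probability at least $2/3$ on every significant instance. Here $n\to\infty$ while $K$ and the other parameters stay fixed. In the lower bound proofs, $O(1)$ means a quantity bounded independently of $n$.

Section 2 collects the basic lemmas. Sections 3 and 4 prove the main lower bounds, Section 5 gives the algorithms, and Section 6 shows that the threshold for $k$ flats is sharp.

## 2 Implications of the Spread Condition

**Lemma 1.** *Let $C$ be a cluster with projection $\pi$, let $G$ be a flat, and let $R=\max_{p\in C}dist(\pi p,G)$. The points $p\in C$ with $dist(\pi p,G)<\kappa R$ all lie in one slab.*

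*Proof.* Assume $R>0$, and let $p_0$ attain the maximum. Let $g$ be the point of $G$ nearest to $\pi p_0$, and put $f(x)=\langle x-g,\pi p_0-g\rangle/R$. Then $|f(x)|\le dist(x,G)$ and $\|f\|=R$, so the slab of $f$ works. ∎

A tuple $\tau=(p_0,\dots,p_j)$ *spans $p$ over $F$* if $\pi p=\sum_a\beta_a\pi p_a$ with $\sum_a\beta_a=1$ and all $|\beta_a|\le1$, where $\pi$ projects onto $F$.

**Lemma 2.** *(i) In any list of at least $j+1$ points, some $j+1$ entries span all the entries over $F$. (ii) Suppose that $\tau$ spans $p$ over $F$, and that $p$ and the entries of $\tau$ are within $w$ of $F$. If the entries of $\tau$ are within $w'$ of a flat $G$, then $dist(p,G)\le(j+2)w+(j+1)w'$.*

*Proof.* For (i), choose projected points that form a simplex of maximum volume in the affine hull of all the projections. Cramer's rule gives $|\beta_a|\le1$. If necessary, pad the tuple with entries of coefficient zero.

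For (ii), the vector $p-\sum_a\beta_ap_a=(p-\pi p)-\sum_a\beta_a(p_a-\pi p_a)$ has length at most $(j+2)w$. The point $\sum_a\beta_ap_a$ is within $(j+1)w'$ of $G$. ∎

A *$t$-grid* is an injective affine image of a product of $j$ arithmetic progressions whose lengths are multiples of $t$. All its sites carry the same number of points.

**Lemma 3.** *A $t$-grid is $(1/t,\kappa)$-spread for $\kappa\le1/(4jt)$. After deleting at most half of its points, it is $(2/t,\kappa)$-spread. Adding $h$ points in its convex hull enlarges each slab by at most $h$ points.*

*Proof.* Scale each progression of length $L_a$ to $\{0,1/L_a,\dots,1-1/L_a\}$. Let $f_1$ be the linear coefficient of $f$ with largest absolute value. If the slab is nonempty, then $j|f_1|\ge(1-\kappa)\|f\|\ge\|f\|/2$. So on each grid line in the first direction, the slab lies in an open interval of length at most $4j\kappa\le1/t$. This interval holds at most a $1/t$ fraction of the sites on the line. Deleting points cannot increase $\|f\|$, and adding points in the convex hull does not change it. ∎

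All our lower bounds use the next lemma.

**Lemma 4.** *Suppose that for every large $n$ there is a finite family of significant instances $P_x=V\cup W_x$, with $V$ independent of $x$ and $|W_x|=h=O(1)$. Suppose that every set of at most $K$ flats has ratio $\alpha$ on at most half of them. Then no sub-linear algorithm with $K$ flats has ratio $\alpha$.*

*Proof.* Run the algorithm on $V$ together with $h$ dummy points, in uniformly random order. It reads a dummy point with probability $o(n)\cdot h/n=o(1)$. Now replace the dummy points by $W_x$ for a uniformly random $x$. Unless a dummy point was read, the output is unchanged, and that output is independent of $x$. So the average success probability is at most $1/2+o(1)$. ∎

Call outliers *generic* if any $j+2$ of them are affinely independent. A set of more than $(2j+1)K$ points of a flat $F$ is a set of *pins* for $F$ if any $j+1$ of them are affinely independent.

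**Lemma 5.** *Suppose that $P$ contains $z$ generic outliers and, in addition, pins for $F$. Then every set $H$ of at most $K$ flats with $\Delta^{-z}_\ell(P,H)=0$ contains $F$.*

*Proof.* The set $H$ covers at most $(j+1)K$ outliers. If $F\notin H$, it covers at most $jK$ pins, and so more than $z$ points are uncovered. ∎

These two lemmas show why cluster sizes alone are not enough. Take $k=1$, generic outliers, and a cluster consisting of copies of the origin and pins for one of $2K$ flats through the origin. This defeats every fixed $K$.

## 3 Lower Bounds for Noiseless Instances

**Theorem 1.** *Let $\epsilon_1\le1/4$, $\epsilon_2\le k/4$, $4/k\le\gamma\le1/2$ and $\kappa\le\gamma/(12j)$. For each $\ell$, a sub-linear algorithm with $K$ flats and a finite ratio on the noiseless significant instances in $\mathbb R^{j+1}$ has*
$$K\ge\frac N{16}\Big(\frac{\gamma N}{24j}\Big)^j.$$

**Remark 1.** The theorem includes $z=0$. For lines and constant $\epsilon_1$ it gives $\Omega(\gamma k^2)$.

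*Proof (of Theorem 1).* Let $t=\lceil2/\gamma\rceil$ and $L=t\lfloor N/(2t)\rfloor$. Then $t\le3/\gamma$, $t\le k-1$ and $\kappa\le1/(4jt)$. Since $N\ge4k$, we also have $L\ge2t$ and $N/4\le L\le N/2$.

The *core* is the set of sites $(u,y)\in\{0,\dots,t-1\}^j\times\{0,\dots,L-1\}$. Let $\mathcal F$ consist of the flats $y=a_0+\sum_{i=1}^ja_iu_i$ with integer coefficients
$$0\le a_0\le\frac{L-1}2,\qquad 0\le a_i\le\frac{L-1}{2jt}\quad(1\le i\le j).$$
Each such flat contains exactly one core site above each $u$, and
$$|\mathcal F|\ge\frac L2\Big(\frac L{2jt}\Big)^j\ge\frac N8\Big(\frac{\gamma N}{24j}\Big)^j.\tag{1}$$

Add $k-1-t$ further $t$-grids, with $t^j$ sites each, on the flats $y=-1,-2,\dots$. Put $\mu$ points at every site, and add $z$ generic outliers. This is the set $V$. Choose $\mu$ as large as possible subject to $h=n-|V|>(2j+1)K$, so that $h=O(1)$. There are at most $(3N/4-1)t^j$ sites and $n-z\ge3n/4$. Hence $\mu t^j\ge m$ for large $n$.

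For $F\in\mathcal F$, let $W_F$ be $h$ pins for $F$ in the convex hull of its core sites. Cluster $P_F=V\cup W_F$ as follows:

- $F$ takes its core sites and its pins;
- each of the $t$ flats $u_1=i$ takes its remaining core sites;
- each added grid is one cluster.

This clustering has $k$ clusters and cost zero. Each flat $u_1=i$ loses a $1/L$ fraction of a $t$-grid and keeps $(L-1)t^{j-1}\ge t^j$ sites. So all clusters have at least $m$ points. By Lemma 3 they are $(2/t,\kappa)$-spread for large $n$, and $2/t\le\gamma$. Thus $P_F$ is significant.

By Lemma 5, an output with a finite ratio on $P_F$ contains $F$. Lemma 4 gives $K>|\mathcal F|/2$, and (1) finishes the proof. ∎

In this example some points lie on two optimal flats. The exponent $j+1$ does not depend on such ties.

**Theorem 2.** *Fix $j$ and $\gamma\le1/2$. Let $\kappa\le\gamma/(12j)$, $\epsilon_1\le1/4$ and $\epsilon_2\le k/4$, and let $k$ be large. A sub-linear algorithm with a finite ratio needs $\Omega_{j,\gamma}(k^{j+1})$ flats. This holds even on noiseless significant instances in $\mathbb R^{2j+2}$ whose optimal clustering is unique and has pairwise disjoint flats.*

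*Proof.* We may assume $K\ge k$. Let $t=\lceil2/\gamma\rceil$ and $L=\lfloor(k-1)/t^{j+1}\rfloor$. Define the core and $\mathcal F$ as before, inside $\mathbb R^{j+1}\times\{0\}$. Write $(v_0,\dots,v_j)$ for the last $j+1$ coordinates. To each core site $(q,0)$ attach the sites
$$Q_q=\{q\}\times\{0,\dots,t-1\}\times\{-\tfrac12,\tfrac12,\dots,t-\tfrac32\}^j.$$
The set $Q_q$ can be covered by $t$ parallel flats in two ways: by *columns*, on which $v_0$ is constant, or by *rows*, on which $v_1$ is constant. The column $v_0=0$ contains $(q,0)$ in the convex hull of its sites. No other column, and no row, meets $\mathbb R^{j+1}\times\{0\}$.

Add $k-1-Lt^{j+1}$ grids with $t^j$ sites each on flats $\{q'\}\times\{v_0=1\}$, for distinct points $q'$ outside the core. For $F\in\mathcal F$, choose the following flats: $F$, the rows of $Q_q$ when $(q,0)\in F$, the columns of all other $Q_q$, and the flats of the added grids. These $k$ flats are pairwise disjoint and cover all sites. Each contains $t^j$ or $t^j+1$ sites.

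Let $V$ consist of $\mu$ points at every site and $z$ generic outliers that avoid all the flats above. Let $W_F$ consist of pins for each of the $k$ chosen flats, in the convex hulls of their sites. Choose $\mu$ so that $|V|+|W_F|=n$ with $|W_F|=O(1)$.

Every cluster has at least $\frac45\cdot\frac{3n}{4k}-O(1)\ge m$ points. By Lemma 3, a slab contains at most a fraction $(t^{j-1}+1)/(t^j+1)+o(1)<2/t$ of its cluster. So the instance is significant. By Lemma 5, any $k$ flats of cost zero are the chosen ones, so the optimal clustering is unique. Lemmas 4 and 5 give $K>|\mathcal F|/2\ge\frac L4(\frac L{2jt})^j=\Omega_{j,\gamma}(k^{j+1})$. ∎

## 4 A Lower Bound for Smooth Clusters

The clusters above are concentrated on few sites. A uniform distribution on a segment is much better behaved, since it is $(O(\kappa),\kappa)$-spread for every $\kappa$. For the center objective, even this does not allow a constant ratio with a near-linear number of lines.

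**High-level idea.** A Besicovitch-type family of lines overlaps heavily over one interval and is well separated over another. We put the visible points where the lines overlap and the hidden points where they are separated. In the plane, the gain is only logarithmic in the number of lines. A product of many copies of the family turns it into a power of $k$.

**Theorem 3.** *For every $\alpha\ge1$ there is $k_0$ such that the following holds for $k\ge k_0$. Let $j=1$, $\ell=\infty$, $\epsilon_1\le1/4$, $\epsilon_2\le k/4$, $0<\kappa\le1/100$ and $\gamma=50\kappa$. A sub-linear algorithm with ratio $\alpha$ on the significant instances in $\mathbb R^{2k}$ needs at least $k^{1+1/(140\alpha)}$ lines.*

**Remark 2.** For $\kappa=1/(200k)$ and $\epsilon_2\le\epsilon_1/2$, Theorem 5 gives ratio $O(k)$ with exactly $k$ lines. Theorem 3 shows that a constant ratio is impossible there, even with $k\,\mathrm{polylog}\,k$ lines.

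### 4.1 Proof of Theorem 3

We may assume $K\ge k$. Let $t=2\lceil68\alpha\rceil$ and $M=2^t$. For $b\in\{0,1\}^t$ define
$$g_b(x)=\sum_{i=1}^tb_i2^{t-i}(x-i/t).$$
The slope of $g_b$ lies in $[0,M)$.

**Lemma 6.** *(i) The $M$ values $g_b(2)$ lie in $[0,2M]$ and differ pairwise by at least $1$. (ii) For each $x\in[0,1/2]$, the set $Y(x)=\{\lfloor g_b(x)\rfloor:b\in\{0,1\}^t\}$ has at most $4M/t$ elements.*

*Proof.* At $x=2$, each weight $2^{t-i}(2-i/t)$ is at least twice the next, and the last weight is $1$. This gives (i).

For (ii), let $i_0=\lfloor tx\rfloor\le t/2$. The terms with $i>i_0$ are nonpositive, and their total absolute value is at most $\sum_{a\ge1}2^{t-i_0-a}a/t=2^{t-i_0+1}/t$. So the values lie in $2^{i_0}$ intervals of this length. Hence $|Y(x)|\le2M/t+2\cdot2^{t/2}\le4M/t$. ∎

**The lines.** Let $q$ be the largest integer with $M(4M/t)^q\le k$, and put $R=3\sqrt q$. From now on $b$ ranges over the $M^q$ tuples of $q$ bit strings, and $g_b(x)\in\mathbb R^q$ is defined coordinatewise.

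There are at most $k/2$ pairs $(x,y)$ with $x\in\{0,\frac1M,\dots,\frac12-\frac1M\}$ and $y\in Y(x)^q$. List them as $(x_i,y_i)$ for $1\le i\le k-1$, with repetitions. We work in $\mathbb R\times\mathbb R^q\times\mathbb R^k$, where the last factor has basis $e_0,\dots,e_{k-1}$. For a large number $\Lambda$, which may depend on $n$, define the lines
$$A_i(x)=\big(\Lambda x,\ y_i,\ \sqrt qM(x-x_i)e_i\big),\qquad B_b(x)=\big(\Lambda x,\ g_b(x),\ 0\big).$$
For every $b$ and $x\in[0,1/2)$ there is an $i$ with
$$\|A_i(x)-B_b(x)\|\le\sqrt{4q+q}\le R.\tag{2}$$
Indeed, take $x_i=\lfloor Mx\rfloor/M$ and $y_i=\lfloor g_b(x_i)\rfloor$.

**The instance $P_b$.** Fix $2k+1$ parameter values $\xi\in[1,2]$, one of which is $2$. The instance has three parts:

- two copies of $A_i(x)$ for each $i$ and each $x\in\{0,\frac1{2\mu},\dots,\frac{\mu-1}{2\mu}\}$;
- for each $\xi$, the *marker pairs* $A_i(\xi)\pm Re_0$ for all $i$, and $B_b(\xi)\pm Re_0$, with every marker repeated $2K+1$ times;
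- $z$ outliers, no three of them within $\alpha R$ of a common line (for instance, on a greatly enlarged parabola).

Choose $\mu$ maximal subject to a total of at most $n$ points, and fill up with $O(1)$ more copies of a marker of $A_1$. Then $\mu\ge n/(4k)\ge m$ for large $n$. Only the $O(1)$ markers of $B_b$ depend on $b$.

**Lemma 7.** *For large $n$ and sufficiently large $\Lambda$, the instance $P_b$ is significant and $OPT=R$.*

*Proof.* Assign each marker to its own line. For each of the $\mu$ values of $x$, assign to $B_b$ one copy of a point $A_i(x)$ that satisfies (2). The other copies stay with their lines $A_i$. This clustering has cost $R$, and each cluster has at least $\mu$ points.

*Spread.* Take $\Lambda\ge2\mu R$. Projecting a point onto its assigned line then changes its parameter by at most $1/(2\mu)$. So the projections of a cluster have parameters in an interval of length $3$. If the slab of $f$ is nonempty, then $f$ has slope at least $\|f\|/6$ in the parameter. The slab therefore lies in a parameter interval of length $12\kappa$. It contains at most $48\kappa\mu+O(1)\le50\kappa\mu$ points.

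*Optimality.* Suppose that $k$ lines cover all but $z$ points within a radius $\rho<R$. They cover at most $2k$ outliers, so they cover every marker. Call a line *long* if it covers markers at two different values of $\xi$.

Apart from the first coordinate, the markers do not depend on $\Lambda$. So for large $\Lambda$, a long line makes an angle with cosine at least $2/3$ with the first axis. Two markers with the same $\xi$ that it covers are then at most $3R$ apart. Markers from different pairs with the same $\xi$ are at least $\sqrt qM/2>3R$ apart. Thus a long line touches at most one pair at each $\xi$.

There are at least $k+1$ values of $\xi$ at which only long lines cover markers. At each of them there are $k$ pairs and at most $k$ lines, so each pair is covered by a single line. By the pigeonhole principle, one line covers two pairs of $A_1$. These four markers form a rectangle with sides $2R$ and, for large $\Lambda$, at least $2R$. Projecting the line onto the plane of the rectangle puts the rectangle in a strip of width $2\rho<2R$. This is impossible. ∎

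Now let $H$ be a set of at most $K$ lines with ratio $\alpha$ on $P_b$. It covers at most $2K$ outliers within $\alpha R$, so some line of $H$ is within $\alpha R$ of the marker $B_b(2)+Re_0$. Project onto $\mathbb R^q$. Then $g_b(2)$ is within $3\alpha\sqrt q$ of the image of this line.

We count the indices $b$ that one line can serve in this way. The points $g_b(2)$ lie in a cube of diameter $2M\sqrt q$. So their nearest points on the image are within $\sqrt q/2$ of one of at most $3M$ centers. By Lemma 6(i), the unit cubes centered at the points $g_b(2)$ have disjoint interiors. Those of the served indices lie in the balls of radius $4\alpha\sqrt q$ about these centers. Each ball has volume at most $(4\alpha\sqrt{2\pi e})^q\le(17\alpha)^q$. So one line serves at most $3M(17\alpha)^q$ indices.

Lemma 4 and $t\ge136\alpha$ now give
$$K\ge\frac{(M/(17\alpha))^q}{6M}\ge\frac{2^q(4M/t)^q}{6M}.$$
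The maximality of $q$ implies $(4M/t)^q>k/M^2$ and $2^q>k^{1/t}/4$. Hence $K\ge k^{1+1/t}/(24M^3)$. Since $t\le138\alpha$ and $M$ depends only on $\alpha$, Theorem 3 follows for large $k$. ∎

## 5 Uniform Sampling for Projective Clustering with Outliers

Algorithm 1 scans candidate flats from thin to thick. It keeps a candidate if the candidate fits a large part of the sample that no earlier flat fits well. Algorithm 2 is the sample-and-solve method of [6], with different parameters. Samples are drawn independently and uniformly, repeated draws count as distinct items, and $c_0$ is a large absolute constant.

> **Algorithm 1** (Greedy Flats)
>
> **Input:** a significant instance with $\gamma\le1/16$, and $\eta\in(0,1/2)$.
>
> 1. Draw a sample $S$ of $s=\lceil c_0\frac N\gamma(j\log\frac1\gamma+\log\frac k\eta)\rceil$ points. Set $H=\emptyset$.
> 2. For each $(j+1)$-tuple in $S$, take a flat $F$ containing it. Form the pairs $(F,w)$ with *width* $w\in\{dist(p,F):p\in S\}$.
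> 3. Scan all pairs in order of nondecreasing width. Add $F$ to $H$ if some probability vector $\nu$ on $S$ satisfies:
>    - (a) $\nu(p)\le4N/s$ for all $p$;
>    - (b) $\nu(p)=0$ whenever $dist(p,F)>w$;
>    - (c) $\nu\{p:dist(p,G)\le(2j+3)w\}\le4\gamma$ for every $G$ already in $H$.
>
> **Output** $H$, and the subset $H_0$ of flats added with width $0$.

> **Algorithm 2** (Exactly $k$ Flats)
>
> **Input:** a significant instance with $\sigma=1-k\gamma-\epsilon_2/\epsilon_1>0$.
>
> 1. Draw a sample $S$ of $s=\lceil c_0N\sigma^{-2}(j+1)k\log(2k)\rceil$ points.
> 2. Run a $c$-approximation algorithm for $k$ flats on $S$ with $z'=\lfloor(z+\sigma m/4)s/n\rfloor$ outliers.
>
> **Output** the resulting set $H$.

**Theorem 4.** *Let $\gamma\le1/16$. Algorithm 1 satisfies $|H|\le(16N)^{j+1}$. If $\gamma\ge1/k$, it also satisfies $|H_0|=O_j(\gamma^jN^{j+1})$. With probability at least $1-\eta$, the set $H$ has ratio $1+4(j+2)^2/\kappa$, and $H_0$ has cost zero if the instance is noiseless.*

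**Remark 3.** There is no restriction on $z$, and $s$ is independent of $n$ and $D$. Step 3 solves at most $s^{j+2}$ linear programs in $s$ variables.

**Theorem 5.** *If $\sigma>0$, then with probability at least $2/3$, Algorithm 2 returns $k$ flats with ratio $1+(c+1)(20/\sigma)^{1/\ell}/\kappa$.*

**Remark 4.** Formally setting $\gamma=0$, $\kappa=1$ and $\ell=\infty$, as is appropriate for $j=0$, gives the condition $\epsilon_1>\epsilon_2$ and the ratio $c+2$ of [6].

Both proofs use the following sampling theorem [15, 10]. Consider a range space of VC dimension $v$, and let $\lambda,\delta,\eta\in(0,1/2]$. With probability at least $1-\eta$, a sample of size $O(\delta^{-2}\lambda^{-1}(v\log\frac1\lambda+\log\frac1\eta))$ estimates the measure $x$ of every range within $\delta\max\{x,\lambda\}$. The slabs of a cluster have VC dimension $O(j)$, and unions of $k$ slabs have VC dimension $O(jk\log 2k)$ [3].

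### 5.1 Proof of Theorem 4

**Approximation ratio.** Let $r_i$ be a median of the distances from the points of $C_i^*$ to $F_i^*$. At least half of these distances are at least $r_i$, so
$$\|(r_{i(p)})_{p\in P_{opt}}\|_\ell\le2\,OPT.\tag{3}$$
Let $B_i$ be the set of points of $C_i^*$ within $r_i$ of $F^*_i$, and let $T_i=S\cap B_i$. We have $|B_i|\ge|C_i^*|/2$, so each slab of $C^*_i$ contains at most a $2\gamma$ fraction of $B_i$. Apply the Chernoff bound, and then the sampling theorem with $\lambda=2\gamma$ and $\delta=1/2$. With probability at least $1-\eta$, for every $i$ we have $|T_i|\ge s/(4N)$, and each slab contains at most $4\gamma|T_i|$ items of $T_i$. Assume this.

Fix $i$. By Lemma 2(i), some tuple in $T_i$ spans $T_i$ over $F_i^*$. Let $F$ be the candidate flat through it. By Lemma 2(ii), $w=\max_{p\in T_i}dist(p,F)\le(j+2)r_i$.

When $(F,w)$ is scanned, the uniform distribution on $T_i$ satisfies (a) and (b). Either it violates (c), or $F$ is added. In both cases some $G\in H$, added with width at most $w$, is within $(2j+3)w$ of more than $4\gamma|T_i|$ items of $T_i$. These items satisfy
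$$dist(\pi_ip,G)\le(2j+3)w+r_i\le2(j+2)^2r_i.$$
They do not fit in one slab. So Lemma 1 gives $\max_{p\in C_i^*}dist(\pi_ip,G)\le2(j+2)^2r_i/\kappa$. The triangle inequality and (3) give the ratio. If $OPT=0$, then $r_i=w=0$, so $G\in H_0$ and $G$ contains $C_i^*$.

It remains to count the flats. Let $d=j+1$, and let $(F_b,w_b,\nu_b)$ be the flat, width and probability vector of the $b$-th addition.

**Lemma 8.** $|H|\le(16N)^d$.

*Proof.* For a $d$-tuple $\tau$, let $\phi_b(\tau)$ be the $\nu_b$-mass of the items that $\tau$ spans over $F_b$. Call $\tau$ *$b$-good* if its entries lie in the support of $\nu_b$ and $\phi_b(\tau)>1/4$.

No tuple is good for two indices $a<b$. Otherwise, since $w_a\le w_b$, Lemma 2(ii) puts more than $1/4\ge4\gamma$ of the mass of $\nu_b$ within $(2j+3)w_b$ of $F_a$. This contradicts (c).

Draw $2d$ items independently from $\nu_b$. By Lemma 2(i), some $d$ of them span the other $d$. For $\tau\sim\nu_b^{\otimes d}$, a union bound gives
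$$1\le\binom{2d}d\mathbb E[\phi_b(\tau)^d]\le\frac{4^d}2\big(\Pr[\tau\text{ is }b\text{-good}]+4^{-d}\big).$$
So $\tau$ is $b$-good with probability at least $4^{-d}$. By (a), there are at least $(s/(16N))^d$ tuples that are $b$-good. There are only $s^d$ tuples in all. ∎

For $H_0$ we use the cutting lemma [4]. For any finite multiset of hyperplanes in $\mathbb R^d$ and any $r\ge1$, the space can be covered by $O_d(r^d)$ closed, full-dimensional convex cells, such that the interior of each cell meets at most a $1/r$ fraction of the hyperplanes.

**Lemma 9.** *If $\gamma\ge1/k$, then $|H_0|=O_j(\gamma^jN^{j+1})$.*

*Proof.* Apply a generic linear map to $\mathbb R^d$. It creates no new incidences between $S$ and $H_0$, and it turns each $F_b\in H_0$ into a graph $y=\langle\theta_b,(1,u)\rangle$ with $\theta_b\in\mathbb R^d$. For a sample item $p$ with image $(u_p,y_p)$, put $\psi_p(\theta)=y_p-\langle\theta,(1,u_p)\rangle$. Then $p\in F_b$ if and only if $\psi_p(\theta_b)=0$.

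Let $\varepsilon>0$ be smaller than every nonzero $|\psi_p(\theta_b)|$. Apply the cutting lemma to the $2s$ hyperplanes $\psi_p=\pm\varepsilon$, with $r=300\gamma N\ge1$. Let $g=\lfloor1/(8\gamma)\rfloor\ge1/(16\gamma)$.

Suppose that one cell contains $\theta_{b_0},\dots,\theta_{b_g}$ with $b_0<\dots<b_g$. For $1\le a\le g$, let $Y_a$ be the set of items on $F_{b_a}$ and on none of $F_{b_0},\dots,F_{b_{a-1}}$. By (b) and (c), $\nu_{b_a}(Y_a)\ge1-4\gamma g\ge1/2$. By (a), $|Y_a|\ge s/(8N)$.

The sets $Y_a$ are disjoint. For each $p\in Y_a$, one of its two hyperplanes strictly separates $\theta_{b_a}$ from $\theta_{b_0}$, and so meets the interior of the cell. This gives at least $s/(128\gamma N)>2s/r$ hyperplanes, a contradiction. Hence each cell contains at most $g$ of the points $\theta_b$, and $|H_0|=O_d(gr^d)=O_j(\gamma^jN^{j+1})$. ∎

This completes the proof of Theorem 4.

### 5.2 Proof of Theorem 5

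Let $E$ be the $\ell$-norm of the distances $dist(p,F^*_{i(p)})$ over $p\in S\cap P_{opt}$. With probability at least $2/3$, the following three events all hold.

1. $|S\setminus P_{opt}|\le z'$. This follows from the Chernoff bound, since $z<m$.
2. For every $i$ and every $k$ slabs of $C_i^*$, at least $(1-k\gamma-\sigma/4)|C_i^*|s/n$ items of $S\cap C_i^*$ lie outside these slabs. This follows from the Chernoff bound for $|S\cap C^*_i|$ and the sampling theorem, each with error $\sigma/8$.
3. $E\le(10s/n)^{1/\ell}\,OPT$. This is Markov's inequality for finite $\ell$, and is automatic for $\ell=\infty$.

By the first event, $\Delta_\ell^{-z'}(S,H)\le cE$. Put $R_i=\min_{G\in H}\max_{p\in C_i^*}dist(\pi_ip,G)$. By Lemma 1, every $p\in C_i^*$ outside a certain union of $k$ slabs satisfies
$$\kappa R_i\le dist(\pi_ip,H)\le dist(p,H)+dist(p,F_i^*).\tag{4}$$
We have $z'\le(\epsilon_2/\epsilon_1+\sigma/4)|C_i^*|s/n$. So by the second event, at least $\sigma|C_i^*|s/(2n)$ sample items satisfy (4) and are not discarded in Step 2. Taking the $\ell$-norm of (4) over these items, for all $i$ together, gives
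$$\kappa\Big(\frac{\sigma s}{2n}\Big)^{1/\ell}\|(R_{i(p)})_{p\in P_{opt}}\|_\ell\le(c+1)E.$$
Finally, $\Delta_\ell^{-z}(P,H)\le OPT+\|(R_{i(p)})_{p\in P_{opt}}\|_\ell$. The third event gives the stated ratio. ∎

## 6 An Example for Theorem 5

**Theorem 6.** *Let $k\ge2$, $\epsilon_1\le1/4$, $0<\epsilon_2\le k/4$ and $k\gamma+\epsilon_2/\epsilon_1>1$. For all sufficiently small $\kappa$, no sub-linear algorithm with $k$ flats has a finite ratio, even on noiseless significant instances in $\mathbb R^{j+1}$.*

*Proof.* Choose $0<\gamma'<\min\{\gamma,1/k\}$ with $(1-k\gamma')\epsilon_1<\epsilon_2$. Put $n'=\lceil(1-k\gamma')m\rceil$, so that $n'\le z$ for large $n$. In coordinates $(u,y)$, consider the flats
$$F^0=\{y=0\},\qquad F^1=\{y=u_1\},\qquad G_i=\{u_1=i\}\quad(1\le i<k).$$
Fix $h=(2j+1)k+1$. The set $V$ has $n-h$ points:

- $\lceil\gamma'm\rceil$ points on each of the $2k-1$ intersections $F^0\cap F^1$ and $F^a\cap G_i$;
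- a set $U^a$ of $n'$ points on $F^a$, for $a=0,1$;
- $z-n'$ generic outliers;
- the remaining points, split evenly into sets $Z_i\subset G_i$.

Since $n\ge4km$ and $z\le n/4$, each $Z_i$ has at least $m$ points for large $n$. Each set other than the outliers is placed in a fixed box of its flat or intersection, and becomes uniformly distributed in that box as $n\to\infty$. (For $j=1$ the intersections are single points.) Let $W_a$ consist of $h$ further points in the box of $U^a$. We choose each $Z_i$ and each $U^a\cup W_a$ so that any $j+1$ of its points are affinely independent.

The instance $P_a=V\cup W_a$ has the following clustering of cost zero. The flat $F^a$ takes $U^a$, $W_a$ and its $k$ intersection sets. The flat $G_i$ takes $Z_i$ and the set on $F^{1-a}\cap G_i$. The set $U^{1-a}$ and the generic outliers are discarded. All clusters have at least $m$ points.

In the limiting distribution of each cluster, every $(j-1)$-dimensional flat has mass at most $\gamma'<\gamma$. It follows that for some $\kappa_0>0$, all clusters are $(\gamma,\kappa_0)$-spread for large $n$. Otherwise there would be sequences $n\to\infty$ and $\kappa\to0$, and affine functions with $\|f\|=1$ whose slabs hold more than a $\gamma$ fraction of a cluster. A subsequence would converge to a nonzero affine function whose zero set has limiting mass at least $\gamma$, a contradiction. So both instances are significant for $\kappa\le\kappa_0$.

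Let $H$ be a set of at most $k$ flats with cost zero on $P_a$. It covers at most $(j+1)k$ generic outliers, so it misses at most $n'+(j+1)k$ of the other points. If $G_i\notin H$, it misses at least $m-jk$ points of $Z_i$, which is too many for large $n$. If $F^a\notin H$, it misses at least $n'+h-jk$ points of $U^a\cup W_a$, which is also too many. Hence $H=\{F^a,G_1,\dots,G_{k-1}\}$. No output works for both values of $a$, and Lemma 4 applies. ∎

## 7 Future Work

Two gaps remain. First, when $OPT>0$ we do not know the optimal dependence on $\gamma$: our bounds are $\Omega_j(\gamma^jN^{j+1})$ and $O_j(N^{j+1})$. Second, consider $k$-line center with constant $\epsilon_1$, a large constant ratio $\alpha$, and clusters that are $(O(\kappa),\kappa)$-spread for every fixed $\kappa$. Theorems 3 and 4 place the exponent of $k$ between $1+\Omega(1/\alpha)$ and $2$. Determining it appears to be a Kakeya-type problem.
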